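# A TOPOLOGICAL CLASSIFICATION OF LINEAR MULTIPLE OBJECTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

For linear multiple-objective programs in standard form in which some but not all feasible points are efficient, we list the possible positions of the efficient set in the boundary of the feasible set. With the number of criteria left free, the list is exact up to piecewise linear homeomorphism in each dimension $d\ge2$, and it covers unbounded efficient sets. For $k$ criteria, the homotopy types of nonempty efficient sets at infinity are shown to be exactly those of the simplicial complexes with at most $k$ vertices. These results refine the five-case classification of Evans and Steuer.

## 1. Introduction

Fix an $m\times n$ matrix $A$, a vector $b\in\mathbf R^m$ and a $k\times n$ matrix $C$ with rows $c_1,\dots,c_k$. The criteria $c_jx$ are to be maximized over $S=\{x: Ax=b,\ x\ge0\}$. We write $d$ for the dimension of $S$, $\partial S$ for its relative boundary, and $h(x)=x_1+\dots+x_n$. Inequalities between vectors are read componentwise.

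**Definition 1.1.** The *efficient set* $E$ consists of those $x\in S$ for which $y\in S$ and $Cy\ge Cx$ imply $Cy=Cx$.

Evans and Steuer [8, Theorem 3.2] sort all programs into five cases. In Cases (i)–(iii) the set $E$ is empty. In Case (iv) it contains a half-line, called an unbounded efficient path, and in Case (v) it is nonempty and contains none. Our aim is to say exactly what can occur within the last two cases.

Later work supplied algorithms for enumerating efficient extreme points and edges [7, 11], and contractibility theorems for efficient sets of convex problems [13, 14]. Contractibility is only a necessary condition. It does not say how $E$ lies in $\partial S$, or how the unbounded paths fit together. We prove two theorems on these questions.

Theorem 3.1 lists, for each $d\ge2$ and up to piecewise linear (PL) homeomorphism, all pairs $(\partial S,E)$ with $\emptyset\ne E\ne S$. It yields the least dimension in which any given space occurs as a proper efficient set. It also shows that the two cases behave differently. A bounded efficient set can take every PL position in the boundary of a polytope, whereas an unbounded one is subject to an unknotting condition.

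Theorem 5.3 determines the homotopy type of $E$ at infinity from $A$ and $C$, and lists the types that occur with $k$ criteria.

The closest earlier results concern collapsibility. Balla, Joswig and Weis [4, Theorem 35] prove that the bounded complex dual to a regular subdivision is collapsible. Jeffs and Novik [12] prove collapsing theorems for nerves of convex covers, and sweeping arguments of the same kind appear in [1]. Our Lemma 2.1 is a variant of these results. In the opposite direction, Chalopin, Chepoi and Knauer [5] realize median systems by the orthants that meet a convex cone. In our language, this makes the associated cube complexes efficient sets over cubes. We therefore claim no novelty for the bare connection between collapsibility and bounded efficient sets. Our contribution concerns the exact dimension, the position in $\partial S$, the unbounded case and the number of criteria.

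Two ideas in our construction are borrowed. Building a geometric object by reversing collapses comes from Adiprasito and Funar [2, Proposition 15]. Refining a sphere by stellar subdivisions while keeping it polytopal comes from [3, 9].

We need one result from [8]. It applies to every pointed polyhedron, since passing to slack variables puts such a polyhedron in standard form.

**Lemma 1.2** [8, Corollary 1.4 and Lemmas 4.1–4.3]. *A point of $S$ is efficient if and only if it maximizes $p^{\mathrm T}Cx$ over $S$ for some $p>0$. If $E\neq\emptyset$, then for each $x\in S$ there is $y\in E$ with $Cy\ge Cx$.*

Thus $E$ is a union of faces of $S$, and Case (iv) holds exactly when $E$ is unbounded.

Section 2 prepares the topological tools. Section 3 states the classification and proves that nothing is missing from it, and Section 4 constructs a program for every entry. Section 5 treats the number of criteria.

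## 2. Collapses and open stars

We reserve the word *polyhedron* for convex sets and call the polyhedra of [15] *PL spaces*. The sign $\cong$ denotes PL homeomorphism of spaces or pairs. Faces are nonempty, and a complex is often identified with its union. A subcomplex of a triangulation is *full* if it contains every simplex whose vertices it contains.

In a finite complex of polytopes, an *elementary collapse* removes two cells $F\subset G$, where $F$ is a facet of $G$ and lies in no other cell. A compact PL space is *collapsible* if it is PL homeomorphic to a complex that can be reduced to a vertex by such steps. We use the following standard facts [15, Chapters 2 and 3; 16, Chapters 1 and 3].

**(P1)** An isomorphism between the face posets of two locally finite complexes of polytopes is induced by a PL homeomorphism.

**(P2)** A compact PL space has a triangulation in which finitely many given compact PL subspaces are full subcomplexes and finitely many given PL maps are linear on simplices. Two triangulations have a common subdivision. Subdivision preserves fullness, and a subdivision of a subcomplex extends to the whole complex.

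**(P3)** Boundaries of polytopes, and links in triangulated PL spheres, are PL spheres. The PL homeomorphisms of a sphere act transitively on its points. The closure of the complement of a PL $r$-ball in a PL $r$-sphere is a PL ball. So is the union of two PL $r$-balls that meet in a PL $(r-1)$-ball lying in both boundaries. A PL homeomorphism between the boundaries of two PL balls extends to the balls.

**(P4)** Let $D$ be a collapsible full subcomplex of a triangulated PL sphere. Let $f$ be linear on simplices, with value $-1$ at the vertices of $D$ and $+1$ at the others. Then the regular neighborhood $\{f\le0\}$ is a PL ball with boundary $\{f=0\}$.

**(P5)** Every triangulation of a collapsible space has a subdivision that collapses to a vertex.

For a face $F$ of a pointed polyhedron $Q$, let $N(F)$ be the closed cone of linear functions that attain their maximum over $Q$ at every point of $F$. For a convex set $W$ of linear functions, let $\mathcal B(Q,W)$ be the complex of bounded faces $F$ with $N(F)\cap W\ne\emptyset$.

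**Lemma 2.1.** *Let $W\subseteq W'$ be convex, with $\mathcal B(Q,W)\ne\emptyset$. Then $\mathcal B(Q,W')$ collapses to $\mathcal B(Q,W)$, and $\mathcal B(Q,W)$ collapses to a vertex.*

**Proof.** We use induction on $\dim Q$, the case of a point being trivial.

Choose a member of $N(F)\cap W$ for each $F\in\mathcal B(Q,W)$, and a member of $N(F)\cap W'$ for each $F\in\mathcal B(Q,W')$. Replace $W$ by the convex hull of the first family, and $W'$ by that of both families. Then add the same small open ball to both sets. Neither complex changes, because the hulls are compact and the cones $N(F)$ are closed and finite in number.

Now $W$ is open. It therefore contains a function $g$ that is interior to $N(v^*)$ for some vertex $v^*$ and takes distinct values at the vertices. In particular, $g$ is negative on every nonzero recession direction of $Q$. Since $\mathcal B(Q,\{g\})=\{v^*\}$, the second assertion is a special case of the first. We prove the first.

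Fix a vertex $v\ne v^*$. For a face $F\ni v$, let $\hat F$ be the cone generated by $F-v$, and put $F_v=\{u\in\hat F: gu=1\}$. Then $Q_v$ is a pointed polyhedron of dimension $\dim Q-1$. The set $F_v$ is nonempty and bounded exactly when $F\neq\{v\}$ and $g>0$ on $\hat F\setminus\{0\}$, and in that event $F$ is bounded. So $F\mapsto F_v$ is an order isomorphism from the bounded faces $F\ne\{v\}$ whose $g$-lowest vertex is $v$ onto the bounded faces of $Q_v$.

Put $W_v=W\cap N(v)$. For these faces we claim
$$F\in\mathcal B(Q,W)\iff F_v\in\mathcal B(Q_v,W_v).\tag{2.1}$$
A function in $W\cap N(F)$ belongs to $W_v$ and is maximized on $F_v$. Conversely, suppose $w\in W_v$ is maximized over $Q_v$ on $F_v$, with value $-\mu$. Since $w\le0$ on $\hat Q$, we have $\mu\ge0$. The function $w+\mu g$ vanishes on $\hat F$. It is nonpositive at every $u\in\hat Q$: by the choice of $\mu$ if $gu>0$, and term by term otherwise. Hence $(w+\mu g)/(1+\mu)\in W\cap N(F)$, which proves (2.1).

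If $v\in\mathcal B(Q,W)$, then $\mathcal B(Q_v,W_v)$ is nonempty, because every member of $W_v$ is bounded above on $Q_v$. All of this holds equally for $W'$.

Treat the vertices $v\ne v^*$ of $\mathcal B(Q,W')$ in increasing order of $g$.

- If $v\in\mathcal B(Q,W)$, collapse $\mathcal B(Q_v,W'_v)$ to $\mathcal B(Q_v,W_v)$ and remove the corresponding pairs of faces of $Q$.
- Otherwise, collapse $\mathcal B(Q_v,W'_v)$ to a vertex, remove the corresponding pairs, and then remove $v$ with its one remaining edge.

Either step removes exactly the faces outside $\mathcal B(Q,W)$ whose lowest vertex is $v$. A face containing one of them is also outside $\mathcal B(Q,W)$, so it either has lowest vertex $v$ or was removed earlier. The removals are therefore elementary collapses. ∎

We next define the models for unbounded feasible sets.

**Definition 2.2.** Let $K$ and $Y$ be subcomplexes of a triangulation $T$ of a PL sphere, with $K$ full. The *open star* $O$ of $K$ is the union of the relative interiors of the simplices that have a vertex in $K$. We put
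$$\operatorname{St}(K,Y)=(O,\ O\cap Y).$$

**Lemma 2.3.** *Let $f$ be linear on the simplices of $T$, negative at the vertices of $K$ and nonnegative at the others. Then*
$$(\{f<0\},\ Y\cap\{f<0\})\cong\operatorname{St}(K,Y).$$
*Moreover, the PL type of $\operatorname{St}(K,Y)$ does not depend on $T$.*

**Proof.** Choose levels $t_1<t_2<\cdots$ tending to $0$, with $t_1$ above all values of $f$ on $K$. Call a simplex *mixed* if it has vertices both in and outside $K$. The set $\{f<0\}$ is a locally finite complex whose cells are the simplices of $K$ and, for mixed $\sigma$, the polytopes
$$\sigma\cap\{f\le t_1\},\qquad \sigma\cap\{f=t_i\},\qquad \sigma\cap\{t_i\le f\le t_{i+1}\}.\tag{2.2}$$
The face poset, and the part of it lying in $Y$, do not depend on $f$. The function $f_0$ equal to $-1$ at the vertices of $K$ and $0$ at the others has $\{f_0<0\}=O$. So (P1) gives the first assertion.

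If $T'$ subdivides $T$, then for small $\varepsilon>0$ the function $f_0+1-\varepsilon$ satisfies the hypothesis for both triangulations. The second assertion now follows from (P2). ∎

**Lemma 2.4.** *Let $Z\subset X$ be full subcomplexes of a triangulated PL sphere $\Sigma$ of positive dimension, and let $Y$ be a subcomplex. Suppose that $X$ has just one vertex $z$ outside $Z$, that $z\notin Y$, and that the link of $z$ in $X$ is a PL ball. Then $\operatorname{St}(X,Y)\cong\operatorname{St}(Z,Y)$.*

**Proof.** Let $f$ be linear on simplices, with value $-1$ at the vertices of $Z$ and $+1$ at the others. Define $f'$ in the same way from $X$. The two functions agree outside the open star of $z$, which misses $Y$. Let $H$ be the closed star of $z$, and $\Lambda$ its boundary. By Lemma 2.3, it suffices to find a PL homeomorphism of $H$ that fixes $\Lambda$ pointwise and carries $H\cap\{f<0\}$ to $H\cap\{f'<0\}$.

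Since $X$ is full, the negative vertices of $\Lambda$ span the link of $z$ in $X$. By (P4) and (P3), the sets $\Lambda_-=\Lambda\cap\{f\le0\}$ and $\Lambda_+=\Lambda\cap\{f\ge0\}$ are balls. Projection from $z$ maps $\Gamma=H\cap\{f=0\}$ cell by cell onto $\Lambda_-$. So by (P1), $\Gamma$ is a ball with the same boundary as $\Lambda_-$.

The set $H_+=H\cap\{f\ge0\}$ is the cone from $z$ over the sphere $\Gamma\cup\Lambda_+$, hence a ball. It meets the ball $\operatorname{cl}(\Sigma\setminus H)$ in $\Lambda_+$, so their union is a ball. The closure of the complement of this union is $H_-=H\cap\{f\le0\}$. Thus $H_-$ is a ball, with boundary $\Gamma\cup\Lambda_-$.

The same argument applied to $-f'$ gives balls $\Gamma'$, $H'_+$, $H'_-$ for $f'$. By (P3), the identity of $\Lambda$ extends first to a map $\Gamma\to\Gamma'$ and then to maps $H_\pm\to H'_\pm$. ∎

**Corollary 2.5.** *Let $X,Y,Z$ be subcomplexes of the boundary of a polytope of dimension at least two. If $X$ collapses to $Z$ and $X\cap Y\subseteq Z$, then $\operatorname{St}(X,Y)\cong\operatorname{St}(Z,Y)$.*

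**Proof.** In the barycentric subdivision, all these subcomplexes are full. An elementary collapse $F\subset G$ amounts to deleting two vertices outside $Y$. The first is the barycenter of $F$, whose link is a cone over $\partial F$. The second is the barycenter of $G$, whose link is then $\partial G$ minus the relative interior of $F$. Both links are balls, so Lemma 2.4 applies. ∎

## 3. Classification of efficient sets

From now on, $\Sigma$ is the boundary of a $d$-simplex in $\mathbf R^d$.

**Theorem 3.1.** *Let $d\ge2$, and consider all programs, with any number of criteria, for which $\dim S=d$ and $\emptyset\ne E\ne S$. Up to PL homeomorphism, the pairs $(\partial S,E)$ are exactly the following:*

(a) *for bounded $S$, the pairs $(\Sigma,K)$, where $K$ is a collapsible PL subspace of $\Sigma$;*

(b) *for unbounded $S$, the pairs $\operatorname{St}(K,Y)$, where $K\subseteq Y$ are compact PL subspaces of $\Sigma$ and $K$ is collapsible.*

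*Every pair in the list is attained with integer data.*

The programs in (a) belong to Case (v). Those in (b) belong to Case (v) if $O\cap Y=K$, and to Case (iv) otherwise. We prove here that every program appears in the list. The converse is proved in Section 4.

**Proof of necessity.** Put $W=\{p^{\mathrm T}C:p>0\}$. By Lemma 1.2, $K=\mathcal B(S,W)$ is the complex of bounded faces contained in $E$. It contains a vertex, so it is collapsible by Lemma 2.1. If $S$ is bounded, then $E=K\subset\partial S$, which gives (a).

Let $S$ be unbounded, and let $X$ be the complex of all its bounded faces. Lemma 2.1, with $W'$ the set of all linear functions, shows that $X$ collapses to $K$. Choose $R$ larger than $h$ at every vertex of $S$, and put
$$P=S\cap\{h\le R\},\qquad \Phi=S\cap\{h=R\},\qquad Y=E\cap P.$$
Then $P$ is a polytope with facet $\Phi$, and $X\cap Y=K$. By Corollary 2.5, $\operatorname{St}(X,Y)\cong\operatorname{St}(K,Y)$ in the sphere $\partial P$.

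Order the vertices of $P$ with those of $\Phi$ first. Triangulate each face, in order of increasing dimension, by coning from its first vertex over the facets that miss that vertex. Every simplex then contains the first vertex of the smallest face in which it lies. So a simplex with no vertex in $\Phi$ lies in a face disjoint from $\Phi$, that is, in $X$. Thus $X$ is full, and Lemma 2.3 with $f=h-R$ gives
$$\operatorname{St}(X,Y)\cong(\partial S\cap\{h<R\},\ E\cap\{h<R\}).$$

Cut the pair on the right, as in (2.2), at levels of $h$ that lie above all vertices of $S$ and increase to $R$. Cut $(\partial S,E)$ at such levels increasing to infinity. In both cases, every level meets exactly the unbounded faces, so the face posets agree. By (P1), the two pairs are PL homeomorphic. ∎

For compact PL spaces $L\subseteq K$, let $K[L]$ be the space obtained by attaching $L\times[0,\infty)$ to $K$ along $L\times\{0\}$. The space $L$ may be empty.

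**Corollary 3.2.** *Let $d\ge2$. A PL space is PL homeomorphic to the efficient set of a program with $\dim S=d$ and $\emptyset\ne E\ne S$ if and only if it has a PL embedding in $\mathbf R^{d-1}$ and is PL homeomorphic to some $K[L]$ with $K$ collapsible.*

**Proof.** A proper compact PL subspace of $\Sigma$ lies in a PL ball, and so embeds in $\mathbf R^{d-1}$. This settles necessity in (a).

In (b), use the cells (2.2), and put $K'=Y\cap\{f\le t_1\}$ and $L=Y\cap\{f=t_1\}$. By (P1), $E\cong K'[L]$. For the mixed simplices $\sigma$ of $Y$, in order of decreasing dimension, remove $\sigma\cap\{f=t_1\}$ together with $\sigma\cap\{f\le t_1\}$. This collapses $K'$ to $K$. By (P5) we may take the triangulation so that $K$ collapses to a vertex, so $K'$ is collapsible. Finally, $K'[L]\cong Y\cap\{f<t_2\}$, which lies in the proper compact subspace $\{f\le t_2\}$ of $\Sigma$.

Conversely, if $K[L]$ embeds in $\mathbf R^{d-1}$, place $Y=K\cup(L\times[0,1])$ in a facet of $\Sigma$. Extend the second coordinate of $L\times[0,1]$ by zero over $K$, and triangulate so that it is linear on the simplices of $Y$. Subtract a small $\varepsilon>0$ from it, and assign the value $1$ to the vertices outside $Y$. Lemma 2.3 shows that the second member of $\operatorname{St}(K,Y)$ is PL homeomorphic to $K\cup(L\times[0,\varepsilon))\cong K[L]$. Now apply Theorem 3.1(b). ∎

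**Corollary 3.3.** *In the situation of Theorem 3.1(b), there are a compact connected set $K\subseteq E$ and a compact PL subspace $L$ of a $(d-2)$-sphere $\Sigma'$ such that $E\setminus K$ is homeomorphic to $L\times\mathbf R$ and $\partial S\setminus E$ is homeomorphic to $(\Sigma'\setminus L)\times\mathbf R$.*

**Proof.** Take $f$ as in (P4) for $K$, and put $\Sigma'=\{f=0\}$ and $L=Y\cap\Sigma'$. The set $O\setminus K$ is the disjoint union of the open segments joining the negative face of a mixed simplex to its positive face. Each segment crosses $\Sigma'$ once, and it either lies in $Y$ or misses $Y$. These segments give both product structures. ∎

For example, let $d=4$ and suppose that $E$ is homeomorphic to a line. Then $L$ consists of two points, so $\partial S\setminus E$ has infinite cyclic fundamental group. A line in $\mathbf R^3$ with a trefoil tied in it is therefore not a possible pair $(\partial S,E)$. On the other hand, taking $K$ to be a point shows that for $d=5$ the open cone in $\mathbf R^4$ over any PL knot does occur.

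## 4. Construction of programs with a prescribed efficient set

The main step is to cut a given collapsible set out of the boundary of a polytope by a half-space, without raising the dimension.

A *signed triangulation* is a triangulation of $\Sigma$ with a sign at each vertex. Its *negative part* is the union of the simplices whose vertices are all negative. It is *realizable* if it is isomorphic to the boundary complex of a rational simplicial $d$-polytope $P$, and some rational affine function $\ell$ has the given strict signs at the vertices of $P$. A subset of $\Sigma$ is *separable* if it is the negative part of a realizable signed triangulation.

To *star* an edge is to perform a stellar subdivision at one of its interior points.

**Lemma 4.1.** *A signed triangulation stays realizable when an edge is starred and the new vertex receives the sign of either end of the edge.*

**Proof.** On the corresponding edge of $P$, choose a rational interior point $y$ at which $\ell$ has the required sign. Let $o$ be a rational interior point of $P$. For small rational $\delta>0$, the point $y+\delta(y-o)$ has the same sign. It lies beyond the facets that contain the edge and beneath all the others. Taking the convex hull with this point performs the stellar subdivision [9]. ∎

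Realizability is a combinatorial property. The position of the new vertex in $\Sigma$ is therefore unrelated to its position in $P$, and the next two lemmas use this freedom.

**Lemma 4.2.** *Let $Z$ be separable, and let $T_1$ be any triangulation of $\Sigma$. Then $Z$ is the negative part of a realizable signed subdivision of $T_1$. Consequently, PL homeomorphisms of $\Sigma$ carry separable sets to separable sets.*

**Proof.** Start from a realizable signed triangulation with negative part $Z$. Choose finitely many affine functions $\varphi$ such that each simplex of $T_1$ is defined by some of the inequalities $\varphi\ge0$.

For each $\varphi$ in turn, star at the zero of $\varphi$ every edge at whose ends $\varphi$ has strictly opposite signs. Each new edge has an end at which $\varphi=0$, so the process stops. Make a new vertex negative if both ends of its edge are negative, and positive otherwise. This preserves the negative part and, by Lemma 4.1, realizability.

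At the end, no $\varphi$ takes both strict signs on a simplex. Hence a simplex lies in every simplex of $T_1$ that meets its relative interior, and we have a subdivision of $T_1$.

For the last assertion, choose $T_1$ so that the homeomorphism is linear on its simplices, and transport the signed subdivision. ∎

**Lemma 4.3.** *Let $X$ be a compact PL subspace of $\Sigma$, and let $f:X\to[0,\infty)$ be a PL function whose zero set $Z$ is separable. Then $X\cap\{f\le\varepsilon\}$ is separable for all small $\varepsilon>0$.*

**Proof.** By Lemma 4.2 and (P2), there is a realizable signed triangulation with negative part $Z$ in which $X$ is full and $f$ is linear on the simplices of $X$. Let $\varepsilon$ be smaller than every positive value of $f$ at a vertex.

Star each edge of $X$ that has exactly one end in $Z$ at the point where $f=\varepsilon$, and make the new vertex negative. Lemma 4.1 permits this. Afterwards, the negative vertices are the vertices of $X$ with $f\le\varepsilon$, and on no simplex of $X$ does $f-\varepsilon$ take both strict signs. Since $X$ is still full, the negative part is $X\cap\{f\le\varepsilon\}$. ∎

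The growth allowed by Lemma 4.3 is small, but it is enough to reverse a collapse.

**Lemma 4.4.** *Let $X$ be a subcomplex of a triangulation of $\Sigma$, and let $Z$ arise from $X$ by one elementary collapse. There is a PL function $f:X\to[0,1]$ with zero set $Z$ such that, for every $\varepsilon\in(0,1)$, some PL homeomorphism of $\Sigma$ maps $X$ onto $X\cap\{f\le\varepsilon\}$.*

**Proof.** Let the collapse remove $\tau\subset\beta$, and let $a$ be the vertex of $\beta$ opposite $\tau$. Put $r=\dim\tau$ and $q=d-1-r\ge1$.

Identify $\tau$ with a simplex in $\mathbf R^r$ that has the origin in its interior. Let $\gamma$ be its gauge function, with $\gamma=0$ if $r=0$. Let $\Delta\subset\mathbf R^q$ be a simplex with the origin in its interior and gauge $\eta$. By (P3), there is a PL homeomorphism from the link of $\tau$ in $\Sigma$ onto $\partial\Delta$. Write $a'$ for the image of $a$.

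Joining this map with the identity of $\tau$ identifies the closed star of $\tau$ with the polytope
$$H=\{(y,z):\gamma(y)+\eta(z)\le1\},$$
and identifies $\beta$ with $\{(y,ta'):t\ge0,\ \gamma(y)+t\le1\}$. The set $Z$ misses the interior of $H$, and meets $\beta$ where $\gamma(y)+t=1$. Define $f=1-\gamma(y)-t$ on $\beta$, and $f=0$ on $Z$.

Put $s=1-\varepsilon$ and choose $s'\in(s,1)$. The polytope
$$H'=\{(y,z):\gamma(y)/s+\eta(z)/s'\le1\}$$
lies in the interior of $H$. Both $(0,0)$ and $(0,sa')$ are interior to $H'$. Let $\theta$ map the segment from $(0,0)$ to each point of $\partial H'$ affinely onto the segment from $(0,sa')$ to that point. Extend $\theta$ by the identity outside $H'$. It is a PL homeomorphism of $\Sigma$ that fixes $Z$.

The set $\beta\cap H'$ is the cone from $(0,0)$ over $\beta\cap\partial H'$. Its image is the cone from $(0,sa')$ over the same base, namely
$$\{(y,ta'):\ \gamma(y)\le s,\quad s-\gamma(y)\le t\le s'(1-\gamma(y)/s)\}.$$
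The points of $\beta$ outside $H'$ are fixed and satisfy $\gamma(y)+t>s$. Hence $\theta(\beta)=\beta\cap\{\gamma(y)+t\ge s\}=\beta\cap\{f\le\varepsilon\}$. ∎

**Corollary 4.5.** *Every collapsible PL subspace $K$ of $\Sigma$ is separable.*

**Proof.** A vertex of the $d$-simplex is separable. By (P3) and Lemma 4.2, so is every point of $\Sigma$. By (P5) and (P2), some triangulation of $\Sigma$ contains $K$ as a subcomplex that collapses to a vertex.

Follow the collapses backwards. Suppose $X$ collapses in one step to a separable set $Z$, and take $f$ from Lemma 4.4. Then $X\cap\{f\le\varepsilon\}$ is separable for small $\varepsilon$ by Lemma 4.3. By Lemmas 4.4 and 4.2, so is $X$. ∎

It remains to choose the criteria. We write $\operatorname{rec}F$ for the recession cone of $F$.

**Lemma 4.6.** *Let $Q\subset\mathbf R^d$ be a rational pointed $d$-polyhedron in which $\operatorname{rec}G\subseteq\operatorname{rec}F$ implies $G\subseteq F$ for unbounded faces $F,G$. Let $\mathcal E$ be a family of faces that is closed under taking faces and contains all bounded faces. Then the union of $\mathcal E$ is the efficient set of $Q$ for some rational criterion matrix.*

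**Proof.** For each $F\in\mathcal E$, choose a rational linear function $w_F$ whose set of maximizers is exactly $F$. Let $W_0$ be the convex hull of these functions.

Suppose a convex combination $\sum\lambda_Fw_F$ lies in $N(G)$ for some $G\notin\mathcal E$. Then $G$ is unbounded, and the combination vanishes on $\operatorname{rec}G$. Each $w_F$ is nonpositive on $\operatorname{rec}Q$ and vanishes there precisely on $\operatorname{rec}F$. So $\operatorname{rec}G\subseteq\operatorname{rec}F$ whenever $\lambda_F>0$. This gives $G\subseteq F$ and $G\in\mathcal E$, a contradiction.

For small rational $\delta>0$, the polytope $W_1=W_0+[-\delta,\delta]^d$ therefore still misses every $N(G)$ with $G\notin\mathcal E$. Take its vertices as the criteria. Their convex combinations with positive weights form the interior of $W_1$, which contains every $w_F$. The assertion follows from Lemma 1.2. ∎

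**Proof of sufficiency in Theorem 3.1.** (b) By Corollary 4.5 and Lemma 4.2, $K$ is the negative part of a realizable signed triangulation in which $Y$ is a subcomplex. Identify this triangulation with $\partial P$, and let $\ell$ give the signs. Both signs occur, since a sphere is not collapsible.

For a face $\sigma$ of $P$, let $\tilde\sigma$ be the cone generated by $\{1\}\times\sigma$ in $\mathbf R^{d+1}$. Call the first coordinate $x_0$, and extend $\ell$ linearly. Put
$$Q=\tilde P\cap\{\ell=-1\}.$$
This is an unbounded rational pointed $d$-polyhedron. Its faces are the sets $\tilde\sigma\cap\{\ell=-1\}$, where $\sigma$ has a negative vertex.

Such a face is bounded exactly when $\sigma\subseteq K$. Otherwise, its recession cone $\tilde\sigma\cap\{\ell=0\}$ meets the relative interior of $\tilde\sigma$. So $Q$ satisfies the hypothesis of Lemma 4.6. Apply that lemma to the faces that come from simplices of $Y$.

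Central projection maps $\partial P\cap\{\ell<0\}$ onto $\partial Q$, and maps the level $\ell=t$ to the level $x_0=-1/t$. It thus carries the cells (2.2), for $f=\ell$, to a complex with the same face poset. By (P1) and Lemma 2.3, $(\partial Q,E)\cong\operatorname{St}(K,Y)$.

(a) Use the same construction with $Y=K$. Choose a rational $t<0$ above all negative values of $\ell$ at vertices of $P$, and put $Q'=Q\cap\{x_0\le-1/t\}$. This polytope contains the efficient set of $Q$. By the second part of Lemma 1.2, it has the same efficient set.

Central projection identifies the faces of $Q'$ with those of $P\cap\{\ell\le t\}$. The boundary of the latter polytope arises from $\partial P$ by replacing the ball $\partial P\cap\{\ell\ge t\}$ with the ball $P\cap\{\ell=t\}$. These balls have the same boundary and miss $K$. So $(\partial Q',E)\cong(\Sigma,K)$ by (P1) and (P3).

In both parts, pass to slack variables and clear denominators to obtain a program in standard form with integer data. ∎

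## 5. Unbounded efficient paths and the number of criteria

The construction above may use many criteria. We now fix $k$ and assume only that $E\ne\emptyset$.

Choose $R$ larger than $h$ at every vertex of $S$, and put
$$L=E\cap\{h=R\},\qquad E^R=E\cap\{h\ge R\}.$$
For any $R'>R$, cutting at the levels $R,R',R'+1,\dots$ and using (P1) gives
$$(E^R,E^{R'})\cong(L\times[0,\infty),\ L\times[1,\infty)).\tag{5.1}$$
We call $L$ the *section of $E$ at infinity*. It is empty in Case (v), and its components correspond to the ends of $E$.

**Definition 5.1.** Let $U$ be the simplicial complex of all $J\subseteq\{1,\dots,k\}$ for which the system
$$Au=0,\qquad u\ge0,\qquad c_ju>0\quad(j\in J)$$
is solvable. A *neutral direction* is a vector $u\ne0$ with $Au=0$, $u\ge0$ and $Cu=0$.

The vertices of $U$ are the unbounded criteria, and its faces are the sets of criteria that can be made large together. By Motzkin's alternative, $J\notin U$ exactly when the dual constraints $A^{\mathrm T}w\ge C^{\mathrm T}p$ are consistent for some nonzero $p\ge0$ supported in $J$. Thus $U$ can also be read from the dual programs of [8, Theorem 3.7], once zero weights are admitted.

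We use the nerve theorem in the following form [6, Lemma 3.4]. If a metric space has a finite open cover whose nonempty intersections are all contractible, then it is homotopy equivalent to the nerve of the cover. If such covers of a space and of an open subspace are nested member by member, the equivalences commute with the inclusions up to homotopy.

For $t\in\mathbf R^k$, let $S_t$ be the union of the $k$ convex sets $\{x\in S:c_jx>t_j\}$. Let $V_t$ be the nerve of this cover, and put $E_t=E\cap S_t$. The next proof uses a retraction of the kind familiar from contractibility arguments [13, 14].

**Lemma 5.2.** *$E$ is a deformation retract of $S$, and $E_t$ is a deformation retract of $S_t$. In particular, $E_t$ is homotopy equivalent to $V_t$.*

**Proof.** For $x\in S$, maximize $\sum_jc_jy$ over $\{y\in S:Cy\ge Cx\}$. Some positive combination of the criteria is bounded above on $S$, so the maximum $\varphi(x)$ is finite. As the value of a linear program whose right-hand side is affine in $x$, it is continuous on $S$. The optimal set
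$$M(x)=\Big\{y\in S:\ Cy\ge Cx,\ \sum_jc_jy\ge\varphi(x)\Big\}$$
lies in $E$, and it contains $x$ when $x\in E$.

By Hoffman's bound [10], the distance from a point to a nonempty polyhedron is at most a constant times its constraint violation, where the constant depends only on the constraint matrix. So $M(x)$ varies continuously in the Hausdorff distance. Hence the point $\rho(x)$ of $M(x)$ nearest to $x$ depends continuously on $x$.

The map $\rho$ fixes $E$, and no criterion decreases along the segment from $x$ to $\rho(x)$. Motion along these segments gives both deformation retractions. ∎

**Theorem 5.3.** *Consider programs with $k$ criteria and $E\ne\emptyset$.*

(a) *If there is a neutral direction, then $L$ is contractible.*

(b) *If there is none, then $L$ is homotopy equivalent to $U$.*

(c) *The homotopy types of $L$ are exactly those of the simplicial complexes with at most $k$ vertices, including the empty space.*

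**Proof.** (a) Let $u$ be neutral. Translation by $\lambda u$, $\lambda\ge0$, maps $E$ into itself and increases $h$ by $\lambda h(u)$, where $h(u)>0$. In particular, $E^R\ne\emptyset$.

Since $E$ is contractible, any map of a sphere into $E^R$ extends to a map of a ball into $E$. A sufficiently long translation moves this ball into $E^R$ and keeps the sphere in $E^R$ throughout. So $E^R$ is path-connected and all its homotopy groups vanish. By (5.1), the same holds for the finite complex $L$, which is therefore contractible.

(b) Let $t\ge Cx$ for all $x\in S$ with $h(x)\le R$. Then $E_t\subseteq E^R$. Every point of $S$ is a convex combination of vertices plus a recession direction, so $V_t\subseteq U$. Scaling recession directions gives the reverse inclusion. Thus $V_t=U$.

We claim that $E\setminus E_t=E\cap\{Cx\le t\}$ is bounded. If not, some face contained in $E$ has a recession direction $u\ne0$ with $Cu\le0$. By Lemma 1.2, $p^{\mathrm T}Cu=0$ for some $p>0$. Hence $Cu=0$ and $u$ is neutral, a contradiction.

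We can therefore choose $R'>R$ with $E^{R'}\subseteq E_t$. Then choose $t'\ge t$ with $t'\ge Cx$ on $S\cap\{h\le R'\}$. This gives
$$E_{t'}\subseteq E^{R'}\subseteq E_t\subseteq E^R .$$
Since $V_{t'}=V_t=U$, the inclusion $E_{t'}\subseteq E_t$ is a homotopy equivalence, by Lemma 5.2 and the nerve theorem. So is $E^{R'}\subseteq E^R$, by (5.1). The middle inclusion thus has both a left and a right homotopy inverse. Consequently
$$L\simeq E^{R'}\simeq E_t\simeq U.$$

(c) By (a) and (b), no other types occur. The contractible type arises from $C=0$ on a half-line. It remains to realize any complex $V$ of subsets of $\{1,\dots,k\}$ that does not contain the whole set.

Take one variable $x_J\ge0$ for each $J\in V$, including $J=\emptyset$, and let $A=0$, $b=0$. Let the column of $C$ belonging to $J$ have entry $1$ in the rows of $J$ and $-k$ in the other rows. The unit vectors show that $V\subseteq U$.

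If $I\notin V$, then $I$ is contained in no $J\in V$. So every entry of $\sum_{i\in I}c_i$ is at most $|I|-1-k<0$, and $I\notin U$. Thus $U=V$. The choice $I=\{1,\dots,k\}$ also shows that the origin is efficient and that there is no neutral direction. Now (b) applies. ∎

**Corollary 5.4.** *A nonempty efficient set with $k$ criteria has at most $k$ ends, and this bound is attained for every $k$. The number of ends does not depend on $b$ as long as $E\neq\emptyset$. It can be found by testing at most $1+k(k+1)/2$ linear systems for solvability.*

**Proof.** One system, normalized by $h(u)=1$, tests for a neutral direction. If there is one, $E$ has one end. Otherwise the ends correspond to the components of $U$, which are determined by its vertices and edges. The bound is attained by Theorem 5.3(c). ∎

For example, by Corollary 3.2 the union of $j$ half-lines with a common origin is PL homeomorphic to an efficient set with $d=3$, for every $j$. By Corollary 5.4, it needs at least $j$ criteria in any dimension. So the number of criteria in Theorem 3.1 cannot be bounded in terms of $d$.

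## 6. Conclusion

Theorem 3.1 replaces Cases (iv) and (v) of [8], for $E\ne S$ and each dimension $d\ge2$, by an exact list of pairs $(\partial S,E)$. Theorem 5.3 replaces the question whether unbounded efficient paths exist by the homotopy type of the section through which they leave.

Two problems are left open. For a fixed number of criteria, we have determined the homotopy types at infinity but not the PL types of $E$. Also, the programs of Section 4 are in general degenerate, and we do not know which pairs remain when every basic feasible solution is required to be nondegenerate.
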